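\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EU}{\mathrm{EU}}
\newcommand{\vs}{\vec{\sigma}}
\newcommand{\vt}{\vec{\tau}}
\newcommand{\hist}{\mathbf{Z}}
\newcommand{\pr}{\mathrm{Pr}}
\DeclareMathOperator{\st}{st}

\title{Characterizing Equilibrium Refinements by\\
Common Knowledge of Rationality: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For finite extensive-form games with perfect recall, Halpern and Moses [2016]
characterized perfect, quasi-perfect, and sequential equilibrium by common
knowledge of rationality in models with nonstandard probabilities. A short proof
of all three theorems is given here. It starts from the definitions, and uses
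only the transfer of a first-order formula and a telescoping sum.
\end{abstract}

\section{Introduction}

An epistemic characterization of a solution concept says what knowledge and
beliefs lie behind it. In strategic-form games, common knowledge of rationality
underlies Nash equilibrium, correlated equilibrium, and rationalizability
[Aumann 1987; Brandenburger and Dekel 1987]. Halpern and Moses [2016] showed that,
once probabilities may be infinitesimal, it also underlies perfect equilibrium
[Selten 1975], quasi-perfect equilibrium [van Damme 1984], and sequential
equilibrium [Kreps and Wilson 1982] in finite $n$-player games with perfect
recall. Their proof takes three theorems of Halpern [2009, 2016] as its starting
point. For sequential equilibrium, the main case, it adds a chain of error
estimates and an induction on information sets. We give a proof that needs none
of these.

Section~\ref{sec:review} collects the definitions, and Section~\ref{sec:proofs}
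contains the proof, which rests on two observations. First, each of the three
solution concepts asks that some point be a limit of solutions of a first-order
formula. This happens exactly when the formula has a solution infinitesimally
close to the point, and that settles the perfect and quasi-perfect cases. Second,
the gain from changing a whole strategy is a weighted sum of the gains from
changing single actions, with weights between $0$ and $1$. So if no single action
gains more than an infinitesimal, then no strategy does, and that settles the
sequential case. Both observations are known in other settings: the first is
Robinson's [1966] description of the closure of a set, and the second is a form
of the performance difference lemma [Kakade and Langford 2002]. Our contribution
is to show that they suffice. We compare the argument with earlier ones at the
end of Section~\ref{sec:proofs}, and discuss what else it yields in
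Section~\ref{sec:discussion}.

\section{A review of the definitions}\label{sec:review}

Throughout, $\Gamma$ is a finite extensive-form game with perfect recall, $Z$ is
its set of terminal histories, and $u_i:Z\to\R$ is the utility of player $i$. We
write $A_I$ for the set of actions at information set $I$, and $gb$ for the
history $g$ followed by the action $b$. Perfect recall means that, if $I$ belongs
to $i$, then the list of $i$'s earlier information sets and of the actions taken
at them is the same for all histories in $I$. In particular, a play meets $I$ at
most once. Chance moves with real probabilities are allowed.

A \emph{normal non-Archimedean field} is an ordered field $\R^*\supseteq\R$ that
contains a positive infinitesimal and satisfies the same first-order sentences as
$\R$, in the language with $+$, $\times$, $<$, and a constant for each real
number.\footnote{Including $<$ changes nothing, since in both fields the
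nonnegative elements are the squares.} Such fields exist by the compactness
theorem [Enderton 1972]. We write $x\approx y$ if $|x-y|$ is less than every
positive real. If $|x|$ is bounded by a real, then $x\approx\st(x)$ for a unique
real $\st(x)$, its \emph{standard part}. The map $\st$ preserves sums, products,
and weak inequalities. We apply $\approx$ and $\st$ to tuples coordinatewise.

All strategies are behavioral. Their probabilities may lie in $\R^*$; a strategy
is \emph{standard} if they are all real, and \emph{completely mixed} if they are
all positive. The strategy $\rho[I/b]$ uses $b$ at $I$ and follows $\rho$
elsewhere. For a profile $\vt$, let $\pr_{\vt}(g\mid h)$ be the product of the
probabilities of the moves leading from $h$ to $g$, or $0$ if $h$ is not a prefix
of $g$. We omit $h$ when it is the root, and put
$\pr_{\vt}(I)=\sum_{h\in I}\pr_{\vt}(h)$. A \emph{belief system} $\mu$ specifies a
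distribution $\mu_I$ on each information set $I$, and
\[
\EU_i((\vt,\mu)\mid I)=\sum_{h\in I}\sum_{z\in Z}\mu_I(h)\,\pr_{\vt}(z\mid h)\,u_i(z).
\]
A completely mixed $\vt$ determines the beliefs
$\mu^{\vt}_I(h)=\pr_{\vt}(h)/\pr_{\vt}(I)$.\footnote{Like Halpern and Moses, we
take it that completely mixed profiles reach every information set with positive
probability. This is automatic if chance probabilities are positive.} For an
information set $I$ and a strategy $\rho$ of player $i$, we abbreviate
\[
V^{\vt}_I(\rho)=\EU_i\bigl(((\rho,\vt_{-i}),\mu^{\vt})\mid I\bigr).
\]
Since a play meets $I$ at most once,
\begin{equation}\label{eq:linear}
V^{\vt}_I(\rho)=\sum_{a\in A_I}\rho(I)(a)\,V^{\vt}_I(\rho[I/a]).
\end{equation}

Now fix a standard profile $\vs$, the candidate equilibrium. There are two ways
for $\vs$ to be optimal up to $\varepsilon\ge0$ against a completely mixed $\vt$,
one local and one global. Each is required for all players $i$ and all
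information sets $I$ of $i$:\footnote{In $G$, the strategy $\rho$ takes values in
the field under consideration. Allowing only standard or only pure strategies
gives the same condition: $V^{\vt}_I(\rho)$ is affine in each $\rho(J)$
separately, so it is maximized by a pure strategy.}
\begin{align*}
L(\vt,\varepsilon):\quad
 &V^{\vt}_I(\tau_i[I/b])-V^{\vt}_I(\tau_i[I/a])\le\varepsilon
 &&\text{for all $a,b\in A_I$ with $\sigma_i(I)(a)>0$;}\\
G(\vt,\varepsilon):\quad
 &V^{\vt}_I(\rho)-V^{\vt}_I(\sigma_i)\le\varepsilon
 &&\text{for all strategies $\rho$ of $i$.}
\end{align*}
In this notation, the usual definitions read as follows.

\begin{definition}\label{def:eq}
The profile $\vs$ is a \emph{perfect equilibrium} if it is a limit of standard
completely mixed profiles $\vt$ satisfying $L(\vt,0)$.\footnote{This is
perfection in the agent strategic form [Selten 1975; Osborne and Rubinstein
1994]. Indeed, the ex ante payoff of the agent at $I$ from playing $b$ is
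$\pr_{\vt}(I)V^{\vt}_I(\tau_i[I/b])$ plus a term that does not depend on $b$.} It
is a \emph{quasi-perfect equilibrium} if it is a limit of standard completely
mixed profiles $\vt$ satisfying $G(\vt,0)$. For a real belief system $\mu$, the
assessment $(\vs,\mu)$ is \emph{consistent} if it is a limit of pairs
$(\vt,\mu^{\vt})$ with $\vt$ standard and completely mixed. It is
\emph{sequentially rational} if
\[
\EU_i\bigl(((\rho,\vs_{-i}),\mu)\mid I\bigr)\le\EU_i((\vs,\mu)\mid I)
\]
for every player $i$, information set $I$ of $i$, and standard strategy $\rho$ of
$i$. It is a \emph{sequential equilibrium} if it has both properties.
\end{definition}

It remains to recall the epistemic notions of Halpern and Moses. A \emph{model}
$M=(\Omega,\hist,(\pr_i)_i)$ consists of a finite set $\Omega$ of states, a map
$\hist:\Omega\to Z$, and an $\R^*$-valued distribution $\pr_i$ on $\Omega$ for
each player. It is \emph{compatible with} a profile $\vs'$ if $\hist$ carries each
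$\pr_i$ to the distribution $\pr_{\vs'}$ on $Z$.

\begin{definition}\label{def:rat}
Let $M$ be compatible with a completely mixed $\vs'$, and let $\varepsilon\ge0$.
Player $i$ is \emph{$\varepsilon$-locally rational} at $\omega$ if, whenever $i$
takes an action $a$ at an information set $I$ along $\hist(\omega)$ and
$\st(\sigma'_i(I)(a))>0$, we have
\[
V^{\vs'}_I(\sigma'_i[I/\beta])\le V^{\vs'}_I(\sigma'_i[I/a])+\varepsilon
\quad\text{for all distributions $\beta$ on $A_I$.}
\]
Player $i$ is \emph{$\varepsilon$-rational} at $\omega$ if, whenever
$\hist(\omega)$ meets an information set $I$ of $i$, we have
\[
V^{\vs'}_I(\rho)\le V^{\vs'}_I(\st(\sigma'_i))+\varepsilon
\quad\text{for all strategies $\rho$ of $i$.}
\]
The prefix is dropped when $\varepsilon=0$. Either property is \emph{common
knowledge} in $M$ if every player has it at every state.\footnote{The arXiv text
of [Halpern and Moses 2016] omits a prime in two places: it has $\vs_{-i}$ in
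Definition 3.6 and ``compatible with $\vs$'' in Theorem 3.9. We read $\vs'_{-i}$
and $\vs'$, as the proofs there do; rationality is defined only in models
compatible with a completely mixed profile.}
\end{definition}

\section{Proving the characterizations}\label{sec:proofs}

We keep $\Gamma$ and $\vs$ as above, and fix an \emph{arbitrary} normal
non-Archimedean field $\R^*$. Theorems 3.7--3.9 of Halpern and Moses say ``there
exists a normal non-Archimedean field''. We prove each equivalence for every such
field, which implies their statements. Call $\vs'$ a \emph{tremble of $\vs$} if it
is a completely mixed profile with probabilities in $\R^*$ and $\vs'\approx\vs$.

We begin by disposing of the models.

\begin{lemma}\label{lem:model}
Every tremble $\vs'$ of $\vs$ has a compatible model. In any such model,
$\varepsilon$-local rationality is common knowledge iff $L(\vs',\varepsilon)$
holds, and $\varepsilon$-rationality is common knowledge iff $G(\vs',\varepsilon)$
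holds.
\end{lemma}

\begin{proof}
For existence, take $\Omega=Z$, with $\hist$ the identity and $\pr_i=\pr_{\vs'}$.
Each action at each information set is taken along some terminal history of
positive $\pr_{\vs'}$-probability, and in any compatible model that history is
$\hist(\omega)$ for some $\omega$. So requiring Definition~\ref{def:rat} at all
states amounts to requiring its inequalities for all $I$ and all $a$ in the
support of $\st(\sigma'_i(I))=\sigma_i(I)$. By (\ref{eq:linear}), only pure
$\beta$ need be considered. These are the conditions $L$ and $G$.
\end{proof}

Next we dispose of the limits.

\begin{lemma}\label{lem:limit}
Let $\varphi(x_1,\dots,x_k)$ be a first-order formula with real constants. A point
$y\in\R^k$ is a limit of solutions of $\varphi$ in $\R$ iff $\varphi$ has a
solution $x\approx y$ in $\R^*$.
\end{lemma}

\begin{proof}
Let $\theta(\delta)$ be the formula
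$\exists x\,\bigl(\varphi(x)\wedge\sum_j(x_j-y_j)^2<\delta\bigr)$. If $y$ is a
limit of solutions, then $\forall\delta>0\;\theta(\delta)$ holds in $\R$, hence in
$\R^*$; now take $\delta$ infinitesimal. Conversely, a solution $x\approx y$ shows
that, for each real $r>0$, the sentence $\theta(r)$ holds in $\R^*$, hence in
$\R$.
\end{proof}

The first two characterizations follow at once.

\begin{theorem}\label{thm:perfect}
In a finite extensive-form game with perfect recall, $\vs$ is a perfect
equilibrium iff local rationality is common knowledge in some model compatible
with some tremble of $\vs$.
\end{theorem}

\begin{proof}
The statement ``$\vt$ is a completely mixed profile and $L(\vt,0)$ holds'' is a
first-order formula in the coordinates of $\vt$: after clearing the positive
denominators $\pr_{\vt}(I)$, it is a finite list of polynomial equations and
inequalities. By Lemma~\ref{lem:limit}, $\vs$ is perfect iff some tremble $\vs'$
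satisfies $L(\vs',0)$. Now apply Lemma~\ref{lem:model}.
\end{proof}

\begin{theorem}\label{thm:quasi}
In a finite extensive-form game with perfect recall, $\vs$ is a quasi-perfect
equilibrium iff rationality is common knowledge in some model compatible with some
tremble of $\vs$.
\end{theorem}

\begin{proof}
The condition $G(\vt,0)$ is also first-order, since quantifying over $\rho$ means
quantifying over finitely many numbers. By Lemma~\ref{lem:limit}, $\vs$ is
quasi-perfect iff some tremble $\vs'$ satisfies $G(\vs',0)$. Now apply
Lemma~\ref{lem:model}.
\end{proof}

We come to the main theorem, in which the two kinds of rationality agree.

\begin{theorem}\label{thm:seq}
In a finite extensive-form game with perfect recall, these three conditions on
$\vs$ are equivalent:
\begin{itemize}
\item[(a)] $(\vs,\mu)$ is a sequential equilibrium for some belief system $\mu$;
\item[(b)] for some infinitesimal $\varepsilon>0$, $\varepsilon$-rationality is
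common knowledge in some model compatible with some tremble of $\vs$;
\item[(c)] for some infinitesimal $\varepsilon>0$, $\varepsilon$-local rationality
is common knowledge in some model compatible with some tremble of $\vs$.
\end{itemize}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:limit} to the formula ``$\vt$ is a completely mixed profile
and $\nu=\mu^{\vt}$'', in the variables $(\vt,\nu)$. It shows that $(\vs,\mu)$ is
consistent iff $\mu=\st(\mu^{\vs'})$ for some tremble $\vs'$. Given a tremble
$\vs'$, write $V_I$ for $V_I^{\vs'}$, $\mu'$ for $\mu^{\vs'}$, and $\mu$ for
$\st(\mu')$. Expected utility is a real polynomial in action probabilities and
beliefs, all of which lie between $0$ and $1$, so
\begin{equation}\label{eq:st}
\st V_I(\rho)=\EU_i\bigl(((\st(\rho),\vs_{-i}),\mu)\mid I\bigr).
\end{equation}
Hence (a) says that some tremble $\vs'$ satisfies (A) below. By
Lemma~\ref{lem:model}, (b) and (c) say that some tremble satisfies (B) and (C),
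respectively.
\begin{itemize}
\item[(A)] $\st V_I(\rho)\le\st V_I(\sigma_i)$ for every player $i$, information
set $I$ of $i$, and standard strategy $\rho$ of $i$.
\item[(B)] $G(\vs',\varepsilon)$ holds for some infinitesimal $\varepsilon>0$.
\item[(C)] $L(\vs',\varepsilon)$ holds for some infinitesimal $\varepsilon>0$.
\end{itemize}
We show that these are equivalent for each tremble $\vs'$. Let
\[
D(I,b)=V_I(\sigma_i[I/b])-V_I(\sigma_i)
\]
be the gain of the player $i$ who moves at $I$ from switching to the action $b$
there. By (\ref{eq:linear}) and (\ref{eq:st}), respectively,
\begin{gather}
\sum_{a\in A_I}\sigma_i(I)(a)\,D(I,a)=0,\label{eq:mean}\\
V_I(\sigma'_i[I/b])-V_I(\sigma'_i[I/a])\approx D(I,b)-D(I,a).\label{eq:near}
\end{gather}
Note also that finitely many numbers with nonpositive standard parts have a
positive infinitesimal upper bound: add any positive infinitesimal to the list and
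take the maximum.

That (B) implies (A) is seen by taking standard parts.

Suppose that (A) holds. Then $\st D(I,b)\le0$ for all $I$ and $b$, so
(\ref{eq:mean}) forces $\st D(I,a)=0$ whenever $\sigma_i(I)(a)>0$. By
(\ref{eq:near}), the finitely many differences that occur in $L$ have nonpositive
standard parts. This gives (C).

Finally, suppose that (C) holds. By (\ref{eq:near}), $\st D(I,b)\le\st D(I,a)$
whenever $\sigma_i(I)(a)>0$. Averaging over $a$ and using (\ref{eq:mean}), we get
$\st D(I,b)\le0$. Thus a single infinitesimal $\eta>0$ bounds all the $D(I,b)$ from
above. The following identity takes us from actions to strategies.

\begin{lemma}\label{lem:sum}
For every tremble $\vs'$, information set $I$ of $i$, and strategy $\rho$ of $i$,
there are weights $0\le p(J,b)\le1$ in $\R^*$ such that
\[
V_I(\rho)-V_I(\sigma_i)=\sum_{J}\sum_{b\in A_J}p(J,b)\,D(J,b),
\]
where $J$ ranges over the information sets of $i$.
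\end{lemma}

\begin{proof}
Let $w(g)=\sum_z\pr_{(\sigma_i,\vs'_{-i})}(z\mid g)\,u_i(z)$, so that
\[
D(J,b)=\sum_{g\in J}\mu'_J(g)\,\bigl(w(gb)-w(g)\bigr).
\]
Draw $h$ from $\mu'_I$, and continue from $h$ according to $(\rho,\vs'_{-i})$ until
a terminal history $z$ is reached. Let $P(g,b)$ be the probability that this
continuation includes the move $b$ at $g$. The expectation of $w(z)-w(h)$ is
$V_I(\rho)-V_I(\sigma_i)$. Writing $w(z)-w(h)$ as the sum of its increments along
the continuation, we obtain
\[
V_I(\rho)-V_I(\sigma_i)=\sum_{g,b}P(g,b)\,\bigl(w(gb)-w(g)\bigr).
\]
If $i$ does not move at $g$, the terms for $g$ cancel, because $b$ is drawn with
the very probabilities that make $w(g)$ the average of the $w(gb)$.

Group the remaining terms by the information set $J$ containing $g$. Let
$p(J,b)=\sum_{g\in J}P(g,b)$, the probability that the continuation uses $b$ at
$J$. It suffices to show that $P(g,b)=p(J,b)\mu'_J(g)$, that is, that $P(g,b)$ is a
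constant multiple of $\pr_{\vs'}(g)$ as $g$ ranges over $J$. If no history in $J$
has a prefix in $I$, then $P(g,b)=0$ on $J$. Otherwise, by perfect recall, every
$g\in J$ has a unique prefix $h\in I$, and
\[
P(g,b)=\frac{\pr_{\vs'}(h)}{\pr_{\vs'}(I)}\,\pr_{(\rho,\vs'_{-i})}(g\mid h)\,\rho(J)(b)
=\pr_{\vs'}(g)\cdot\frac{\rho(J)(b)}{\pr_{\vs'}(I)}
\prod_{(K,a)}\frac{\rho(K)(a)}{\sigma'_i(K)(a)}.
\]
Here $(K,a)$ runs over the information sets and actions of $i$ on the way from $h$
to $g$ (there are none if $J=I$). By perfect recall, this list is the same for all
$g\in J$.
\end{proof}

Let $m$ be the number of histories of $\Gamma$. The sum in Lemma~\ref{lem:sum} has
at most $m$ terms, each at most $\eta$. So $G(\vs',m\eta)$ holds, which gives (B)
and proves the theorem.
\end{proof}

We now compare this argument with earlier work. The three theorems, and the model
used in Lemma~\ref{lem:model}, are due to Halpern and Moses [2016]. Asheim and
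Perea [2005] had treated sequential and quasi-perfect equilibrium for two players,
using lexicographic probabilities. The idea of describing the three solution
concepts by a single nonstandard profile is Halpern's [2009, 2016]. Halpern and
Moses quote his three characterizations. Here they are obtained on the way, as the
statements that some tremble satisfies $L(\vs',0)$, $G(\vs',0)$, or (B). Myerson
and Reny [2020, Theorem 6.4] give a counterpart of the last of these in terms of
sequences. Comparing standard parts of expected utilities, as in (A), appears in
[Halpern and Moses 2006].

Even with Halpern's theorems granted, the original proof of Theorem~\ref{thm:seq}
has two substantial steps. The passage from (a) to (c) combines three estimates,
one of which involves the least positive probability in $\vs$. It is replaced here
by the remark that nonpositive numbers with a positively weighted average of zero
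all vanish. The passage from (c) to (a) orders each player's information sets and
carries an error term through an induction on their height. It is replaced by
Lemma~\ref{lem:sum}, which is exact.

That second passage is essentially the one-shot deviation principle for consistent
assessments [Hendon, Jacobsen, and Sloth 1996; Perea 2002]. Quoting the principle
would only move the work elsewhere; see [Cao and Dang 2025, Theorem 1] for a recent
proof, which combines backward induction with limits of beliefs.
Lemma~\ref{lem:sum} needs neither. It adapts the identity of Kakade and Langford
[2002] for Markov decision processes, and a closely related decomposition underlies
counterfactual regret minimization in extensive-form games [Zinkevich et al.\
2007]. Lemma~\ref{lem:limit} is Robinson's [1966] criterion, restricted to
definable sets. The first-order definability of equilibrium refinements was
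exploited by Blume and Zame [1994], and later by Etessami [2014].

\section{Discussion}\label{sec:discussion}

The proof shows which of the choices in the characterizations matter. The field
does not, since Lemma~\ref{lem:limit} holds in every normal non-Archimedean field.
(Halpern had shown that one particular field suffices.) The model does not, by
Lemma~\ref{lem:model}. The tremble does, because it fixes the beliefs: $(\vs,\mu)$
is a sequential equilibrium exactly when $\mu=\st(\mu^{\vs'})$ for a tremble $\vs'$
satisfying the equivalent conditions (A), (B), and (C). In particular, a tremble
and a model that witness one of (b) and (c) in Theorem~\ref{thm:seq} also witness
the other, possibly with a different infinitesimal.

The proof also locates the difference between the three solution concepts in the
single relation (\ref{eq:near}). Consider its two sides, for all $I$, all $b$, and
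all $a$ in the support of $\sigma_i(I)$. Perfect equilibrium asks for a tremble
that makes the left side nonpositive. By (\ref{eq:mean}) and Lemma~\ref{lem:sum},
quasi-perfect equilibrium asks for one that makes the right side nonpositive. The
two sides differ only in whether a player allows for her own later mistakes, which
is the distinction drawn by van Damme [1984]. Sequential equilibrium asks only that
their common standard part be nonpositive, and so it is insensitive to that
distinction.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}%
\setlength{\itemsep}{0pt}}
\small
\item Asheim, G. B. and A. Perea (2005). Sequential and quasi-perfect
rationalizability in extensive games. \emph{Games and Economic Behavior} 53,
15--42.
\item Aumann, R. J. (1987). Correlated equilibrium as an expression of Bayesian
rationality. \emph{Econometrica} 55, 1--18.
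\item Blume, L. E. and W. R. Zame (1994). The algebraic geometry of perfect and
sequential equilibrium. \emph{Econometrica} 62, 783--794.
\item Brandenburger, A. and E. Dekel (1987). Rationalizability and correlated
equilibria. \emph{Econometrica} 55, 1391--1402.
\item Cao, Y. and C. Dang (2025). A characterization of sequential equilibrium
through $\varepsilon$-perfect $\gamma$-sequential equilibrium with local
sequential rationality and its computation. arXiv:2503.19493.
\item Enderton, H. B. (1972). \emph{A Mathematical Introduction to Logic}.
Academic Press.
\item Etessami, K. (2014). The complexity of computing a (quasi-)perfect
equilibrium for an $n$-player extensive form game of perfect recall.
arXiv:1408.1233.
\item Halpern, J. Y. (2009). A nonstandard characterization of sequential
equilibrium, perfect equilibrium, and proper equilibrium. \emph{International
Journal of Game Theory} 38, 37--49.
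\item Halpern, J. Y. (2016). Erratum to [Halpern 2009]. \emph{International
Journal of Game Theory}, published online.
\item Halpern, J. Y. and Y. Moses (2006). Characterizing solution concepts in games
using knowledge-based programs. arXiv:cs/0610098.
\item Halpern, J. Y. and Y. Moses (2016). Characterizing solution concepts in terms
of common knowledge of rationality. arXiv:1605.01236.
\item Hendon, E., H. J. Jacobsen, and B. Sloth (1996). The one-shot-deviation
principle for sequential rationality. \emph{Games and Economic Behavior} 12,
274--282.
\item Kakade, S. and J. Langford (2002). Approximately optimal approximate
reinforcement learning. In \emph{Proc.\ 19th International Conference on Machine
Learning}, 267--274.
\item Kreps, D. M. and R. Wilson (1982). Sequential equilibria.
\emph{Econometrica} 50, 863--894.
\item Myerson, R. B. and P. J. Reny (2020). Perfect conditional
$\varepsilon$-equilibria of multi-stage games with infinite sets of signals and
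actions. \emph{Econometrica} 88, 495--531.
\item Osborne, M. J. and A. Rubinstein (1994). \emph{A Course in Game Theory}.
MIT Press.
\item Perea, A. (2002). A note on the one-deviation property in extensive form
games. \emph{Games and Economic Behavior} 40, 322--338.
\item Robinson, A. (1966). \emph{Non-standard Analysis}. North-Holland.
\item Selten, R. (1975). Reexamination of the perfectness concept for equilibrium
points in extensive games. \emph{International Journal of Game Theory} 4, 25--55.
\item van Damme, E. (1984). A relation between perfect equilibria in extensive form
games and proper equilibria in normal form games. \emph{International Journal of
Game Theory} 13, 1--13.
\item Zinkevich, M., M. Johanson, M. Bowling, and C. Piccione (2007). Regret
minimization in games with incomplete information. In \emph{Advances in Neural
Information Processing Systems} 20.
\end{list}

\end{document}
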